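\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}

\begin{document}
\title[Exponentially Many Bifurcations of Leaky ReLU Networks]{Exponentially Many Bifurcations in the Engineering Regime of Shallow Leaky ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gaussian squared loss of a bias-free two-layer leaky ReLU network with $k$ neurons, unit output weights and the identity teacher in $\R^k$. Liu showed that its global minimum does not bifurcate while the leaky parameter $\alpha$ stays in the engineering regime $(0,1)$, and suggested that the landscape has no topological transition there. We show that the rest of the landscape has exponentially many. For all sufficiently large $k$, every subinterval of $(0,1)$ of length $2^{-k/20000}$ contains a value of $\alpha$ at which a saddle bifurcates into critical points of different loss. For even $k$ this bifurcation is a symmetry-breaking pitchfork, in which one nondegenerate saddle becomes exactly three. Conversely, the number of bifurcation values in $(0,1)$ is at most $2^{O(k^4)}$. The construction encodes the spectrum of a weighted path in the Hessian at an explicit critical point that does not depend on $\alpha$. An example with $k=6$ has a bifurcation at $\alpha\approx0.939$.
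\end{abstract}
\maketitle

\noindent\textbf{Mathematics Subject Classification:} 68T07, 37G40, 47J15, 15B34.

\medskip
\noindent\textbf{Key Words and Phrases:} Neural Networks; Leaky ReLU; Bifurcation; Symmetry Breaking; Hadamard Matrices; Optimization Landscape.

\section{Introduction}
The two-layer teacher--student model with an orthonormal teacher is one of the few nonconvex learning problems whose critical points can be studied in detail. Safran and Shamir \cite{SS} certified spurious minima in it. Arjevani and Field expanded families of these minima in powers of the width \cite{AF1}, computed their Hessian spectra \cite{AF2}, and studied their creation by bifurcation when the width is treated as a real parameter \cite{AF3}. More recent work describes the minima in high dimension \cite{HLS} and the landscape of two neurons \cite{LLWW}. Less is known when the activation is the parameter. In \cite{AF1} the leaky parameter serves to continue critical points from the linear network to the ReLU network. For smooth activations and a regularized loss, Alexander \cite{Al} finds a bifurcation value that leaves the parameter interval as the width grows. The closest work is that of Liu \cite{Liu}, who applies the equivariant gradient degree to the global minimum of the leaky ReLU loss. That paper lists three critical numbers, none of them in $(0,1)$, and its introduction infers that the landscape has no topological transition in this regime. We ask how far the absence of bifurcation extends beyond the global minimum.

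\medskip
We use the model of \cite{Liu}. Let $\sigma_\alpha(a)=\max\{(1-\alpha)a,a\}$, let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and for $u=(u_1,\dots,u_k)$ with $u_p\in\R^k$ put
\begin{equation}\label{eq:loss}
\F_\alpha(u)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_k)}\Big(\sum_p\sigma_\alpha(u_p\cdot x)-\sum_{l=1}^k\sigma_\alpha(e_l\cdot x)\Big)^2 .
\end{equation}
The loss is invariant under $G=S_k\times S_k$, which permutes neurons and coordinates. Critical points are always taken in $\Omega=\{u:u_p\ne0\text{ for all }p\}$. Parallel neurons can exchange length without changing the network, so a singular Hessian alone does not indicate a transition. We therefore use a stricter notion.

\begin{definition}\label{def:bif}
A number $\alpha_o\in(0,1)$ is a \emph{bifurcation value} if there are $u^o\in\Omega$, a sequence $\alpha_n\to\alpha_o$, and critical points $u^{(n)},\tilde u^{(n)}$ of $\F_{\alpha_n}$ such that
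\[
u^{(n)}\to u^o,\qquad \tilde u^{(n)}\to u^o,\qquad \F_{\alpha_n}(u^{(n)})\ne\F_{\alpha_n}(\tilde u^{(n)}).
\]
The set of bifurcation values is denoted by $\Lambda_k$.
\end{definition}

Our main result is Theorem \ref{thm:main}. It gives the following.
\begin{itemize}
\item \emph{For all sufficiently large $k$, the set $\Lambda_k$ meets every subinterval of $(0,1)$ of length $2^{-k/20000}$.} Thus no fixed interval of leaky parameters stays free of transitions as the width grows.
\item \emph{For large even $k$, each such interval contains a symmetry-breaking pitchfork,} at which one nondegenerate saddle becomes exactly three.
\item \emph{For every $k$, the set $\Lambda_k$ has at most $2^{Ck^4}$ elements,} with $C$ absolute. So the length in the first statement cannot be replaced by $2^{-k^a}$ for any $a>4$.
\end{itemize}
To our knowledge, it had not been shown before that $\Lambda_k$ is nonempty for any $k$. The statement on $(0,1)$ in \cite[Theorem 1(iii)]{Liu} concerns only the global minimum and is consistent with ours. The bifurcations that we construct all occur at saddles, and we make no claim about spurious minima.

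\medskip
The proof starts from critical points that do not move with $\alpha$. Their neurons come in opposite pairs, and the lengths in each pair are chosen to fit the linear part of the teacher exactly. The parameter then enters the Hessian only through a term of rank $k$. We arrange the pairs so that the singular values of $\alpha$ are read off from the eigenvalues of a path with integer weights, and we choose the weights greedily.

Several ingredients are borrowed. The splitting of the loss into an even and a linear part appears in \cite{ZGJ,ZGBL}. Critical points obtained by dividing a neuron go back to \cite{FA}, and student neurons that average teacher neurons are studied in \cite{SBGB}. The greedy choice of weights adapts Shearer's construction of caterpillars with spectral radius near a given number \cite{Sh}. The local analysis is bifurcation from a simple eigenvalue \cite{CR}, modified because the loss need not be $C^3$. The upper bound rests on Khovanskii's theory \cite{Kh,GV}.

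\medskip
Section \ref{sec:frame} constructs the critical points, and Section \ref{sec:hess} computes their Hessian. Section \ref{sec:bif} states and proves the main theorem, and Section \ref{sec:ex} treats $k=6$. Appendices \ref{app:reg}--\ref{app:upper} contain the regularity of the loss, the local reduction, the lemma on weighted paths and the upper bound.

\section{Mathematical Framework}\label{sec:frame}
\subsection{Loss Function and Its Derivatives.}
From now on $\alpha\in(0,1)$. It is convenient to allow any number of student neurons in \eqref{eq:loss}. Put
\[
\beta=\frac2\pi,\qquad \mu=\mu(\alpha)=\Big(\frac{2-\alpha}{\alpha}\Big)^2,\qquad \Sigma u=\sum_pu_p,\qquad \one=\sum_le_l .
\]
The function $\mu$ decreases from $\infty$ to $1$. We have $\sigma_\alpha(a)=(1-\frac\alpha2)a+\frac\alpha2|a|$, and even and odd functions of $x$ are orthogonal. Hence
\begin{equation}\label{eq:split}
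\begin{gathered}
\frac4{\alpha^2}\F_\alpha(u)=\G(u)+\frac\mu2\|\Sigma u-\one\|^2,\\
\G(u)=\frac12\sum_{p,q}\kappa(u_p,u_q)-\sum_{p,l}\kappa(u_p,e_l)+\mathrm{const}.
\end{gathered}
\end{equation}
Here, with $\hat w=w/\|w\|$ and $\rho=\hat w\cdot\hat v$, the kernel is \cite{CS}
\[
\kappa(w,v)=\mathbb E\,|w\cdot x||v\cdot x|=\beta\|w\|\|v\|\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).
\]
The gradient displayed in \cite[(6)]{Liu} is that of $\F_\alpha/(2-2\alpha+\alpha^2)$, written in the parameter $\alpha^2/(2-2\alpha+\alpha^2)$. This is an increasing $2$-Lipschitz bijection of $(0,1)$, so our results also hold in that parameter, with the length of the intervals doubled.

For $|\rho|<1$, differentiation gives
\begin{align}
\nabla_w\kappa&=\beta\big(\|v\|\sqrt{1-\rho^2}\,\hat w+v\arcsin\rho\big),\label{eq:d1}\\
\partial_w^2\kappa[y,y]&=\beta\frac{\|v\|}{\|w\|}\Big(\sqrt{1-\rho^2}\,\|y^\perp\|^2+\frac{(\hat v\cdot y^\perp)^2}{\sqrt{1-\rho^2}}\Big),\label{eq:d2}\\
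\partial_w\partial_v\kappa[y,\tilde y]&=\beta\big((y\cdot\hat w)(\tilde y\cdot\hat v)+(y\cdot\hat v)(\tilde y\cdot\hat w)\big)\quad\text{if }\rho=0,\label{eq:d3}
\end{align}
where $y^\perp$ is the component of $y$ orthogonal to $w$. Parallel vectors are covered by the next lemma, which is proved in Appendix \ref{app:reg}.

\begin{lemma}\label{le:reg}
The kernel $\kappa$ is $C^2$ on pairs of nonzero vectors. If $\rho=\pm1$, then \eqref{eq:d1} holds, $\partial_w^2\kappa=0$ and $\partial_w\partial_v\kappa[y,\tilde y]=\pm y\cdot\tilde y$. At every $u\in\Omega$,
\begin{equation}\label{eq:taylor}
\nabla^2\G(u+v)=\nabla^2\G(u)+\nabla^2\T(v)+O(\|v\|^2),
\end{equation}
where $\T$ is the sum of a cubic form and the even function
\begin{equation}\label{eq:Tev}
\begin{split}
\T_{\rm ev}(v)={}&\frac\beta3\sum_{p<q,\ u_p\parallel u_q}\|u_p\|\|u_q\|\,\Big\|\frac{v_p^\perp}{\|u_p\|}-(\hat u_p\cdot\hat u_q)\frac{v_q^\perp}{\|u_q\|}\Big\|^3\\
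&-\frac\beta3\sum_{p,l:\ u_p\parallel e_l}\frac{\|v_p^\perp\|^3}{\|u_p\|^2}.
\end{split}
\end{equation}
Here $v_p^\perp$ is the component of $v_p$ orthogonal to $u_p$.
\end{lemma}

\subsection{Flat Frames and Their Critical Points.}
A \emph{flat frame} is an orthonormal family of \emph{rows} $n_1,\dots,n_r\in\R^k$ such that the entries of $n_i$ lie in $\{0,\pm s_i^{-1/2}\}$ and $\one$ belongs to $E=\operatorname{span}\{n_i\}$. Thus $s_i$ is the size of the support of $n_i$. Let $K=E^\perp$, and let $\Pi_i$ be the coordinate projection onto the support of $n_i$. We write $P_U$ for the orthogonal projection onto a subspace $U$. Define
\[
\begin{gathered}
a(s)=\sqrt s\arcsin\frac1{\sqrt s}-1,\qquad g(s)=\sqrt{s(s-1)}-s+1+a(s),\\
d(s)=\Big(1-\frac1s\Big)^{-1/2}-1\quad(s\ge2),\qquad d(1)=0.
\end{gathered}
\]
Let $\bar g$ be the mean of the numbers $g(s_i)$, and put
\begin{equation}\label{eq:mass}
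\begin{gathered}
m_i=\frac{k+\bar g}{r+\frac\pi2-1}+\frac{g(s_i)-\bar g}{\frac\pi2-1},\\
t_i=\frac{n_i\cdot\one}{m_i},\qquad h_i=\frac{\beta a(s_i)}{m_i},\qquad \gamma_i=\frac{\beta d(s_i)}{m_i}.
\end{gathered}
\end{equation}
The \emph{masses} $m_i$ are chosen to solve
\begin{equation}\label{eq:masseq}
m_i+\beta\sum_{j\ne i}m_j=\beta\big(k+g(s_i)\big)=\beta\Big(\sum_l\sqrt{1-n_{il}^2}+1+a(s_i)\Big).
\end{equation}
The frame is \emph{admissible} if $m_i>|n_i\cdot\one|$ for all $i$. It then defines a configuration $u^o$ of $2r$ neurons,
\begin{equation}\label{eq:uo}
u_i^\pm=\tfrac12m_i(t_i\pm1)\,n_i,\qquad i=1,\dots,r.
\end{equation}
The neurons $u_i^+$ and $u_i^-$ point in opposite directions, and their lengths add up to $m_i$.

\begin{lemma}\label{le:crit}
For an admissible frame, $\Sigma u^o=\one$ and $\nabla\G(u^o)=0$. Hence $u^o$ is a critical point of $\F_\alpha$ for every $\alpha$.
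\end{lemma}
\begin{proof}
We have $\Sigma u^o=\sum_i(n_i\cdot\one)n_i=\one$. The gradient of $\G$ with respect to $u_i^\pm$ is $\pm\nabla\Psi(n_i)$, where
\[
\Psi(w)=\sum_jm_j\kappa(w,n_j)-\sum_l\kappa(w,e_l).
\]
Flatness gives $\sum_l\arcsin(n_{il})\,e_l=(1+a(s_i))n_i$. So \eqref{eq:d1} and \eqref{eq:masseq} give $\nabla\Psi(n_i)=0$.
\end{proof}

\section{Hessian and Its Spectrum at Flat Frames}\label{sec:hess}
\subsection{General Form of Hessian.}
Fix an admissible frame. Write a perturbation $v$ of $u^o$ as
\[
v_i^\pm=\tfrac12\big((t_i\pm1)y_i+z_i\big),\qquad\text{so that}\qquad v_i^+-v_i^-=y_i,\quad v_i^++v_i^-=t_iy_i+z_i.
\]
Split $y_i=\bar y_in_i+y_i'$ and $z_i=\bar z_in_i+z_i'$ with $y_i',z_i'\perp n_i$, and put $y_{ij}=y_i\cdot n_j$ for $j\ne i$. We identify quadratic forms with symmetric operators, and define
\begin{align}
\mathcal S_i(w)&=(h_i-1)\|w\|^2-\gamma_i\|\Pi_iw\|^2+\beta\sum_{j\ne i}\frac{m_j}{m_i}(n_j\cdot w)^2,\qquad w\perp n_i,\label{eq:S}\\
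\mathcal Y(y')&=\sum_i\big(h_i\|y_i'\|^2-\gamma_i\|\Pi_iy_i'\|^2\big)+\beta\sum_{i<j}\frac{(m_jy_{ij}+m_iy_{ji})^2}{m_im_j}.\label{eq:Y}
\end{align}
On the variables $(y',z')$, let
\[
\mathcal B=\mathcal Y\oplus\bigoplus_i\frac{\mathcal S_i}{1-t_i^2},\qquad \mathcal C(y',z')=P_K\sum_i(t_iy_i'+z_i').
\]

\begin{proposition}\label{prop:hess}
The Hessian of $4\alpha^{-2}\F_\alpha$ at $u^o$ is
\begin{equation}\label{eq:hess}
(1-\beta)\sum_i\bar y_i^2+\beta\Big(\sum_i\bar y_i\Big)^2+\mathcal B(y',z')+\mu\|\Sigma v\|^2 .
\end{equation}
Suppose that $\mathcal B$ is invertible, and let $R=\mathcal C\mathcal B^{-1}\mathcal C^*:K\to K$. Then the kernel of the Hessian is isomorphic to $\ker(R+\mu^{-1}I)$. The kernel vector $v$ corresponding to $w$ satisfies
\begin{equation}\label{eq:kervec}
(y',z')=\mathcal B^{-1}\mathcal C^*w,\qquad z_i'=(1-t_i^2)\mathcal S_i^{-1}w,\qquad \Sigma v=-w/\mu .
\end{equation}
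\end{proposition}
\begin{proof}
By \eqref{eq:d3} and Lemma \ref{le:reg}, the mixed derivatives of $\kappa$ contribute
\[
\sum_i\|y_i\|^2+\beta\sum_{i\ne j}(\bar y_i\bar y_j+y_{ij}y_{ji})
\]
to $\nabla^2\G(u^o)[v,v]$. The remaining terms are $\sum_{i,\pm}\nabla^2\Psi(n_i)[v_i^\pm,v_i^\pm]/\|u_i^\pm\|$. The form $\nabla^2\Psi(n_i)$ annihilates $n_i$. For $w\perp n_i$, formula \eqref{eq:d2} shows that its value is
\[
\beta\Big(\sum_{j\ne i}m_j-\sum_l\sqrt{1-n_{il}^2}\Big)\|w\|^2+\beta\sum_{j\ne i}m_j(n_j\cdot w)^2-\beta\|w\|^2-\beta d(s_i)\|\Pi_iw\|^2,
\]
which equals $m_i\mathcal S_i(w)$ by \eqref{eq:masseq}. Since $\|u_i^\pm\|=\frac12m_i(1\pm t_i)$, the $i$-th pair contributes
\[
\frac{\mathcal S_i((1+t_i)y_i'+z_i')}{2(1+t_i)}+\frac{\mathcal S_i((1-t_i)y_i'-z_i')}{2(1-t_i)}=\mathcal S_i(y_i')+\frac{\mathcal S_i(z_i')}{1-t_i^2}.
\]
Adding these terms gives \eqref{eq:hess}.

The variables $\bar z_i$ occur only in $P_E\Sigma v$, and we may replace them by this vector. Then \eqref{eq:hess} is the direct sum of a positive definite form in $(\bar y,P_E\Sigma v)$ and the form $\mathcal B+\mu\,\mathcal C^*\mathcal C$. A vector $\xi$ lies in the kernel of the latter if and only if $\xi=\mathcal B^{-1}\mathcal C^*w$ with $w=-\mu\,\mathcal C\xi=-\mu Rw$. Finally, $\mathcal C^*w=((t_iw)_i,(w)_i)$, which gives \eqref{eq:kervec}.
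\end{proof}

\subsection{A Frame That Encodes a Weighted Path.}\label{sec:constr}
Let $k$ be large, let $N$ be the largest power of $4$ with $2055N\le k$, and put
\[
D=1024,\qquad L=DN.
\]
Then $N>k/8220$. Fix integer \emph{weights} $\ell_1,\dots,\ell_{N-1}\in[1,128]$ and put $\ell_N=0$. Let $W$ be the symmetric $N\times N$ matrix with $W_{j,j+1}=W_{j+1,j}=\ell_j$ for $j<N$ and no other nonzero entries. All estimates below are uniform in the weights.

Partition the coordinates into \emph{cells} of size $2$ or $3$. Use $2N$ cells of size $3$ if $k$ is even, and $2N+1$ if $k$ is odd. There are $\lfloor k/2\rfloor-N$ cells in all, and at least $L$ of them have size $2$. Call $L$ of the cells of size $2$ \emph{active}. For each cell $c$, let $p_c$ be its normalized indicator vector. For an active cell $c=\{l,l'\}$, let $q_c=(e_l-e_{l'})/\sqrt2$. Then
\[
\R^k=P\oplus Q\oplus Z,\qquad P=\operatorname{span}\{p_c\},\quad Q=\operatorname{span}\{q_c\},
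\]
where the orthogonal complement $Z$ is supported on the inactive cells.

Divide the active cells into $2N$ groups $B_j^\pm$, $j\in\mathbb Z/N$, each with $D/2$ cells. Choose a set $A$ of active cells with
\[
|A\cap B_j^\pm|=D/8\pm\ell_j .
\]
Then $|A|=L/4$ is a power of $4$. Let $\Pi_A$ be the coordinate projection onto the cells of $A$. With $q_j^\pm=\sum_{c\in B_j^\pm}q_c$, define
\[
b_j=\frac{q_{j-1}^++q_{j-1}^-+q_j^+-q_j^-}{\sqrt{2D}},\qquad j\in\mathbb Z/N.
\]
These vectors are orthonormal, and counting the cells of $A$ in each group gives
\begin{equation}\label{eq:gram}
\big(b_i\cdot\Pi_Ab_j\big)_{i,j}=\tfrac14I+\tfrac1DW .
\end{equation}
Let $E_0=\operatorname{span}\{b_j\}$, let $K_0$ be its orthogonal complement in $Q$, and put
\[
X=P_{K_0}\Pi_A|_{K_0}.
\]

Our frame has three kinds of rows.
\begin{enumerate}
\item[(H)] \emph{Hadamard rows.} The matrix $\one\one^T-2I$ of order $4$ is a Hadamard matrix with row sums $2$. Let $H$ be its tensor power of order $|A|$, and take the rows $|A|^{-1/2}\sum_{c\in A}H_{ic}p_c$. They have $s_i=L/2$ and $n_i\cdot\one=\sqrt2$.
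\item[(C)] \emph{Cell rows.} Take $p_c$ for each cell $c\notin A$. They have $s_i\in\{2,3\}$ and $n_i\cdot\one=\sqrt{s_i}$.
\item[(T)] \emph{Tuning rows.} The $b_j$ with $j$ odd have disjoint supports that cover the active cells, and so do those with $j$ even. Apply a normalized Hadamard matrix of order $N/2$ to each of the two families. This gives an orthonormal basis of $E_0$ whose coefficients in the basis $(q_c)$ are all $\pm L^{-1/2}$. These rows have $s_i=2L$ and $n_i\cdot\one=0$.
\end{enumerate}
The rows (H) and (C) are called \emph{base rows}. They form a basis of $P$, and $\one\in P$. We therefore have a flat frame with
\[
r=\lfloor k/2\rfloor,\qquad E=P\oplus E_0,\qquad K=K_0\oplus Z.
\]

\subsection{Spectrum of the Reduced Operator.}
We need one fact about two projections.

\begin{lemma}\label{le:two}
Let $\Pi$ be an orthogonal projection on $Q$, and let $M=\lambda I+\eta P_{E_0}-\gamma\Pi$. Suppose that $\lambda+\eta\notin\{0,\gamma\}$, put
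\[
\omega(x)=\frac{1-x}{\lambda+\eta}+\frac{x}{\lambda+\eta-\gamma},\qquad \varphi=\frac{\omega}{1-\eta\omega},
\]
and suppose that $1-\eta\omega$ has no zero in $[0,1]$. Then $M$ is invertible, and $P_{K_0}M^{-1}|_{K_0}=\varphi(P_{K_0}\Pi|_{K_0})$.
\end{lemma}
\begin{proof}
Write $M=M_0-\eta P_{K_0}$ with $M_0=(\lambda+\eta)I-\gamma\Pi$. The compression of $M_0^{-1}$ to $K_0$ is $O=\omega(P_{K_0}\Pi|_{K_0})$. Hence $\det M=\det M_0\det(I-\eta O)\ne0$. Compressing $M^{-1}=M_0^{-1}+\eta M_0^{-1}P_{K_0}M^{-1}$ to $K_0$ gives the formula.
\end{proof}

\begin{proposition}\label{prop:spec}
For large $k$ there are numbers $\Theta_k\asymp k^2$ and functions $f_k\in C^1[0,1]$, independent of the weights, such that
\begin{equation}\label{eq:limit}
\frac{f_k(x)}{\Theta_k}\longrightarrow\frac{5-6x}{5-3x}\quad\text{in }C^1[0,1],
\end{equation}
and the following hold for every choice of weights.
\begin{enumerate}
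\item[a)] The frame is admissible, each $\mathcal S_i$ is negative definite, and $\mathcal B$ is invertible.
\item[b)] $R=f_k(X)\oplus R_Z$ on $K_0\oplus Z$, where $R_Z$ is positive definite.
\item[c)] If $\lambda\in(0,D/4)$ is an eigenvalue of $W$, then $\frac34+\frac\lambda D$ is a simple eigenvalue of $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the constants.} We have $g(2)=0.524\ldots$ and $g(3)=0.515\ldots$, and as $s\to\infty$,
\[
g(s)\to\tfrac12,\qquad a(s)\sim\frac1{6s},\qquad d(s)\sim\frac1{2s}.
\]
Also $0<a(3)<a(2)<0.111$ and $0.224<d(3)<d(2)<0.415$. Since $k/r\to2$, formula \eqref{eq:mass} gives, for large $k$,
\[
1.9<m_i<2.1,\qquad 0<h_i<0.04,\qquad h_i<\gamma_i<0.14 .
\]
The frame is admissible because $\sqrt3<1.9$. By \eqref{eq:S},
\begin{equation}\label{eq:neg}
\mathcal S_i\le\Big(0.04-1+\beta\,\frac{2.1}{1.9}\Big)I\le-\tfrac14I .
\end{equation}
The mass of a row depends only on $k$ and $s_i$. We use subscripts $H$ and $T$ for the constants of the rows (H) and (T). Then $m_H/m_T\to1$, and
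\begin{equation}\label{eq:ratios}
h_H\sim\frac{\beta}{3Lm_H},\qquad \frac{\gamma_H}{h_H}\to3,\qquad \frac{h_T-\gamma_T}{h_H}\to-\frac12 .
\end{equation}
Put $\Theta_k=|A|\,t_H^2/h_H$. Since $t_H=\sqrt2/m_H$ and $L\asymp k$, we have $\Theta_k\asymp k^2$.

\emph{Step 2: splitting $\mathcal Y$.} Every $\Pi_i$ preserves $P$, $Q$ and $Z$. Every base row is an eigenvector of every $\Pi_i$, and $\Pi_j=I$ on $Q$ for a tuning row $j$. So \eqref{eq:Y} is a direct sum of four kinds of blocks.
\begin{enumerate}
\item[1)] The $Z$-component of one $y_i'$. The operator is $h_iI-\gamma_i\Pi_i$, which is invertible.
\item[2)] The $K_0$-component of $y_j'$ for a tuning row $j$. The operator is the nonzero scalar $h_T-\gamma_T$.
\item[3)] A pair $(y_{ij},y_{ji})$, where $i,j$ are both base rows or both tuning rows. If the two supports are disjoint, the form is positive definite. Otherwise the supports and the masses coincide. The eigenvalues are then $h_i-\gamma_i<0$ and $h_i-\gamma_i+2\beta>0$.
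\item[4)] For a base row $i$, the $Q$-component $y$ of $y_i'$, together with the $y_{ji}$ for all tuning rows $j$.
\end{enumerate}
The form on a block of the last kind is
\[
h_i\|y\|^2-\gamma_i\|\Pi_iy\|^2+\sum_j\Big(\epsilon_iy_{ji}^2+\beta\frac{(m_T\,y\cdot n_j+m_iy_{ji})^2}{m_im_T}\Big).
\]
Here $\epsilon_i=h_T-\gamma_T$ if $n_i$ is supported on active cells, and $\epsilon_i=h_T$ otherwise. The coefficient $\epsilon_i+\beta m_i/m_T$ of $y_{ji}^2$ is positive. Eliminating the $y_{ji}$ leaves the Schur complement
\[
M_i=h_iI+\eta_iP_{E_0}-\gamma_i\Pi_i\quad\text{on }Q,\qquad \eta_i=\frac{\beta\epsilon_im_T/m_i}{\epsilon_i+\beta m_i/m_T}=O(1/k).
\]

\emph{Step 3: compression to $K_0$.} We apply Lemma \ref{le:two} in three cases.

For a Hadamard row, $\Pi_i=\Pi_A$, and $\eta_i/h_H\to-\frac12$ by \eqref{eq:ratios}. Therefore $h_H\omega(x)\to2-\frac{12}5x$ and $1-\eta_i\omega(x)\to2-\frac65x$, which is positive on $[0,1]$. So $M_i$ is invertible, and
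\begin{equation}\label{eq:main}
h_H\varphi(x)\to\frac{5-6x}{5-3x}\quad\text{in }C^1[0,1].
\end{equation}

For a cell row, $h_i$ and $\gamma_i-h_i$ are bounded below by a positive constant, and $\eta_i\to0$. So $M_i$ is invertible, and $\|\varphi\|_{C^1}=O(1)$. This completes the proof of a).

For any base row, $\mathcal S_i$ preserves $Q$, and on $Q$ it equals
\[
(h_i-1)I+\beta\frac{m_T}{m_i}P_{E_0}-\gamma_i\Pi_i .
\]
In this case $\eta>0$ and $\lambda+\eta\le-\frac14$, as in \eqref{eq:neg}. Hence $-4\le\omega<0$ and $1-\eta\omega\ge1$, and again $\|\varphi\|_{C^1}=O(1)$.

\emph{Step 4: summation.} The map $\mathcal C$ vanishes on the blocks 2) and 3), and on the variables $y_{ji}$ in 4), because $t_T=0$ and $P_KE=0$. Each $\mathcal S_i$ preserves $Q$ and $Z$. So $R$ preserves $K_0$ and $Z$, and
\[
R|_{K_0}=\sum_{i\text{ base}}P_{K_0}\big(t_i^2M_i^{-1}+(1-t_i^2)\mathcal S_i^{-1}\big)\big|_{K_0}+\frac{N}{h_T-1-\gamma_T}I .
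\]
The Hadamard rows contribute a function of $X$. By \eqref{eq:main}, this function divided by $\Theta_k$ has the limit in \eqref{eq:limit}. An inactive cell row has $\Pi_i=0$ on $Q$ and contributes a bounded scalar.

An active cell $c\notin A$ contributes $\chi(X_c)$, where $X_c=P_{K_0}q_cq_c^T|_{K_0}$. The function $\chi$ is the same for all such cells, and $\|\chi\|_{C^1}=O(1)$. The operator $X_c$ has rank one. Its nonzero eigenvalue is $x_*=1-N/L$ for every $c$, because the tuning rows have coefficients $\pm L^{-1/2}$. Since the $X_c$ add up to $I-X$,
\[
\sum_{c\text{ active},\ c\notin A}\chi(X_c)=\frac{3L}4\chi(0)I+\frac{\chi(x_*)-\chi(0)}{x_*}(I-X).
\]
Thus all rows other than (H) add an affine function of $X$ with coefficients $O(k)$. None of these functions depends on the weights. This gives $R|_{K_0}=f_k(X)$ and \eqref{eq:limit}.

On $Z$ we have
\[
R_Z=\sum_i\Big(t_i^2(h_iI-\gamma_i\Pi_i)^{-1}+(1-t_i^2)\big((h_i-1)I-\gamma_i\Pi_i\big)^{-1}\Big).
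\]
The first terms of the Hadamard rows add up to $\Theta_kI$, since $\Pi_A=0$ on $Z$. Every other term is $O(1)$. So $R_Z=\Theta_kI+O(k)$, which proves b).

\emph{Step 5: the eigenvalues of $X$.} The products $UU^*$ and $U^*U$ have the same nonzero eigenvalues with multiplicity. On $Q$ we have $\Pi_AP_{K_0}\Pi_A=\Pi_A-\Pi_AP_{E_0}\Pi_A$. Hence $x\in(0,1)$ has the same multiplicity for $X$ as $1-x$ has for $P_{E_0}\Pi_A|_{E_0}$, whose matrix is \eqref{eq:gram}. The spectrum of $W$ is symmetric about $0$, because a path is bipartite. It is simple, because an eigenvector is determined by its first entry. So $\frac14-\frac\lambda D$ is a simple eigenvalue of \eqref{eq:gram}, and c) follows.
\end{proof}

\section{Critical Sets and Bifurcation Result}\label{sec:bif}
\subsection{Critical Set.}
By Propositions \ref{prop:hess} and \ref{prop:spec}, the Hessian at our point $u^o$ is singular exactly when
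\[
\Big(\frac{\alpha}{2-\alpha}\Big)^2=-f_k(x)\quad\text{for some eigenvalue $x$ of $X$}.
\]
By \eqref{eq:limit}, the whole engineering regime corresponds to a short interval of values of $x$ near $5/6$, and hence to eigenvalues of $W$ near $D/12$. The next lemma, proved in Appendix \ref{app:path}, places an eigenvalue there with exponential accuracy.

\begin{lemma}\label{le:path}
For every $\lambda\in[60,128]$ and $N\ge2$, there are integer weights $\ell_1,\dots,\ell_{N-1}\in[1,128]$ such that $W$ has an eigenvalue within $\lambda2^{-N}$ of $\lambda$.
\end{lemma}

A simple kernel produces a bifurcation through the following lemma, proved in Appendix \ref{app:LS}.

\begin{lemma}\label{le:LS}
Let $u^o\in\Omega$ satisfy $\nabla\G(u^o)=0$ and $\Sigma u^o=\one$. Let $V$ be the whole weight space, or the fixed-point space of a group of symmetries that fix $u^o$. Suppose that the kernel of $\nabla^2\F_{\alpha_o}(u^o)$ on $V$ is spanned by a vector $e$ with $\Sigma e\ne0$.
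\begin{enumerate}
\item[a)] If $\T_{\rm ev}(e)\ne0$, then $u^o$ is a limit, as $\alpha\to\alpha_o$, of critical points of $\F_\alpha$ whose loss differs from $\F_\alpha(u^o)$.
\item[b)] If $\T(e)>0$ and $\T(-e)>0$, then for $\alpha$ near $\alpha_o$ the critical points in a fixed neighborhood of $u^o$ in $V$ are as follows. For $\alpha\le\alpha_o$ there is only $u^o$. For $\alpha>\alpha_o$ there are exactly two more, one on each side of $u^o+e^\perp$. They have smaller loss than $u^o$, and tend to $u^o$ as $\alpha\downarrow\alpha_o$. For $\alpha\ne\alpha_o$ all these points are nondegenerate in $V$.
\end{enumerate}
\end{lemma}

\subsection{Bifurcation Throughout the Engineering Regime.}
\begin{theorem}\label{thm:main}
There are absolute constants $k_o$ and $C$ such that the following hold for the loss \eqref{eq:loss} with $k$ student neurons.
\begin{enumerate}
\item[i)] If $k\ge k_o$, then every subinterval of $(0,1)$ of length $2^{-k/20000}$ contains a bifurcation value $\alpha_o$, with a saddle as bifurcation point $u^o$. In particular, $|\Lambda_k|\ge2^{k/20000}-1$.
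\item[ii)] If $k\ge k_o$ is even, then $\alpha_o$ and $u^o$ can be chosen as follows. For $\alpha$ near $\alpha_o$, a fixed neighborhood of $u^o$ contains only the critical point $u^o$ when $\alpha\le\alpha_o$, and exactly three critical points when $\alpha>\alpha_o$. For $\alpha\ne\alpha_o$ they are nondegenerate saddles. The two new points have smaller loss than $u^o$, and their isotropy group has index two in $G_{u^o}$.
\item[iii)] For every $k\ge1$, $|\Lambda_k|\le2^{Ck^4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Choice of the weights.} Let $J\subset(0,1)$ be an interval of length $\delta=2^{-k/20000}$. The derivative of $\alpha/(2-\alpha)$ is at least $\frac12$. So the image of $J$ under $\alpha\mapsto1/\mu(\alpha)$ is a subinterval of $(0,1)$ of length at least $\delta^2/4$. Let $\nu$ be its midpoint.

The limit in \eqref{eq:limit} vanishes at $5/6$ and has derivative $-15/(5-3x)^2$. Hence, for large $k$, the function $f_k$ is strictly decreasing and $|f_k'|=O(k^2)$. Moreover, the equation $f_k(x_\nu)=-\nu$ has a solution $x_\nu=\frac56+o(1)$, uniformly in $\nu\in(0,1)$. The number $\lambda=D(x_\nu-\frac34)=\frac{256}3+o(1)$ lies in $[60,128]$.

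Choose the weights by Lemma \ref{le:path}, and take the frame of Section \ref{sec:constr}. By Proposition \ref{prop:spec} c), $X$ has a simple eigenvalue $x$ with $|x-x_\nu|\le2^{-N}$. Since $N>k/8220$ and $\delta^2=2^{-k/10000}$, for large $k$ we have
\[
|f_k(x)+\nu|=O(k^22^{-N})<\delta^2/8 .
\]
So $-f_k(x)=1/\mu(\alpha_o)$ for some $\alpha_o\in J$. Now $f_k$ is injective and $R_Z$ is positive definite, so $\ker(R+\mu(\alpha_o)^{-1}I)$ is a line $\R w\subset K_0$. By Proposition \ref{prop:hess}, the kernel of $\nabla^2\F_{\alpha_o}(u^o)$ is a line $\R e$, with $\Sigma e\in K_0\setminus\{0\}$.

\emph{The cubic term.} Let $\iota$ exchange the two coordinates in every active cell, and also exchange $u_j^+$ with $u_j^-$ for every tuning row $j$. The coordinate permutation is $-I$ on $Q$ and $I$ on $P$, and $u_j^-=-u_j^+$ for tuning rows. So $\iota$ is a symmetry of the loss that fixes $u^o$. It therefore preserves $\T$ and the line $\R e$. As $\Sigma\iota e=-\Sigma e\ne0$, we get $\iota e=-e$, and thus $\T(e)=\T(-e)=\T_{\rm ev}(e)$.

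No neuron of $u^o$ is parallel to a teacher neuron, and the only parallel pairs are $(u_i^+,u_i^-)$. For such a pair,
\[
\frac{(v_i^+)^\perp}{\|u_i^+\|}+\frac{(v_i^-)^\perp}{\|u_i^-\|}=\frac{2z_i'}{m_i(1-t_i^2)} .
\]
By \eqref{eq:Tev} and \eqref{eq:kervec},
\begin{equation}\label{eq:Tpos}
\T_{\rm ev}(e)=\frac\beta3\sum_i\frac{2(1-t_i^2)}{m_i}\,\|\mathcal S_i^{-1}w\|^3>0 .
\end{equation}
So Lemma \ref{le:LS} b) applies in the whole space of $2r$ neurons.

The form \eqref{eq:hess} is positive when $\bar y_1$ is the only nonzero variable. By \eqref{eq:neg}, it is negative when $z_1=-z_2=w$ and all other variables vanish. Hence $u^o$ and all nearby critical points are saddles.

\emph{Even $k$.} Here $2r=k$, so we have proved i), and ii) except for the isotropy. The isotropy group of a point near $u^o$ lies in $G_{u^o}$. This group permutes the two new critical points, and $\iota$ exchanges them. So their stabilizer has index two.

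\emph{Odd $k$.} Here $2r=k-1$. Replace the first neuron $u_1$ of each critical point by two copies of $u_1/2$. The network function and the loss do not change. The gradient with respect to a neuron depends only on its direction and on the network function. So critical points go to critical points, and saddles go to saddles. This proves i).

Part iii) is proved in Appendix \ref{app:upper}.
\end{proof}

Repeating the division of a neuron shows that part i) also holds for every student with more than $k$ neurons.

\section{Numerical Example}\label{sec:ex}
Theorem \ref{thm:main} i) requires a large width, but the mechanism is already present at $k=6$. The decimals in this section are rounded values of closed formulas, and the theorem does not depend on them. Take
\[
n_1=e_1,\qquad n_2=\frac{e_2+e_3}{\sqrt2},\qquad n_3=\frac{e_4+e_5+e_6}{\sqrt3}.
\]
The space $K$ is the sum of the line $K_2=\R(e_2-e_3)$ and the plane $K_3$ of vectors with zero sum on the last three coordinates. Put $\tilde h_1=h_1$, $\tilde h_2=h_2$ and $\tilde h_3=h_3-\gamma_3$. Formula \eqref{eq:mass} gives Table \ref{tab:ex}.

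\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$i$ & $m_i$ & $t_i^2$ & $\tilde h_i$ & $t_i^2/\tilde h_i-(1-t_i^2)/(1-\tilde h_i)$\\
\hline
1 & 1.88976 & 0.28002 & 0.192289 & 0.565\\
2 & 1.80942 & 0.61088 & 0.038956 & 15.276\\
3 & 1.79294 & 0.93323 & $-0.056350$ & $-16.624$\\
\hline
\end{tabular}
\medskip
\caption{The frame with supports of sizes $1,2,3$.}\label{tab:ex}
\end{table}

The frame is admissible, so \eqref{eq:uo} is a critical point with six neurons. The $\mathcal S_i$ are negative definite. The supports are disjoint, so $\mathcal Y$ splits into positive definite $2\times2$ blocks and the nonzero scalars $h_i$ and $h_i-\gamma_i$. Thus $\mathcal B$ is invertible.

On $K_3$ the operator $R$ is the sum of the last column, $R|_{K_3}\approx-0.783\,I$. The same computation gives $R|_{K_2}\approx34.2$. So the Hessian is singular at exactly one point of $(0,1)$:
\[
\Big(\frac{\alpha_o}{2-\alpha_o}\Big)^2\approx0.783,\qquad \alpha_o\approx0.939 .
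\]
The kernel is the standard representation of the group $S_3$ that permutes $e_4,e_5,e_6$.

In the fixed-point space of the transposition of $e_4$ and $e_5$, the kernel is the line corresponding to $w=(e_4+e_5-2e_6)/\sqrt6$. Its generator $e$ has
\[
y_i'=\frac{t_i}{\tilde h_i}\,w,\qquad z_i'=-\frac{1-t_i^2}{1-\tilde h_i}\,w .
\]
The neurons $u_1^\pm$ are parallel to $e_1$, so both sums in \eqref{eq:Tev} contribute, and $\T_{\rm ev}(e)\approx\frac\beta3(1.99-8.79)\ne0$. By Lemma \ref{le:LS} a), $\alpha_o\in\Lambda_6$. The corresponding slope on the negative half-line is $1-\alpha_o\approx0.061$.

\section{Future Work}
For large $k$, Theorem \ref{thm:main} places $\log|\Lambda_k|$ between constant multiples of $k$ and $k^4$. The correct power is open. It is also open whether a spurious local minimum of a wide network with the identity teacher can bifurcate in $(0,1)$, which our construction does not address. Finally, the symmetry indices of \cite{Liu2} could be used to follow the new branches away from their bifurcation points.

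\appendix
\section{Regularity of the Loss Function}\label{app:reg}
\begin{proof}[Proof of Lemma \ref{le:reg}]
The kernel is analytic where $|\rho|<1$. Near a pair with $\rho=\pm1$, let $\theta$ be the angle between the two lines, and let $\zeta=\hat w\mp\hat v$. Then $\|\zeta\|=2\sin(\theta/2)$ and
\[
\kappa(w,v)=\pm w\cdot v+\beta\|w\|\|v\|(\sin\theta-\theta\cos\theta).
\]
The function $\sin\theta-\theta\cos\theta=\theta^3/3+\cdots$ is odd and analytic. So the last term equals $\chi(w,v)\|\zeta\|^3$, where $\chi$ is analytic and equals $\beta\|w\|\|v\|/3$ at the given pair.

The function $\|\zeta\|^3$ is $C^2$ in $\zeta$, its Hessian is Lipschitz, and it vanishes at $0$ with its first two derivatives. This proves that $\kappa$ is $C^2$ and gives the stated derivatives.

Now perturb the pair by $\xi=(y,\tilde y)$. Then $\zeta=\zeta_1(\xi)+O(\|\xi\|^2)$, with the linear term $\zeta_1(\xi)=y^\perp/\|w\|\mp\tilde y^\perp/\|v\|$. By the chain rule and the Lipschitz bound, the Hessian of $\chi\|\zeta\|^3$ differs from that of $\frac\beta3\|w\|\|v\|\|\zeta_1(\xi)\|^3$ by $O(\|\xi\|^2)$. Summing over the terms of \eqref{eq:split} gives \eqref{eq:taylor} and \eqref{eq:Tev}, with the analytic terms supplying the cubic form.
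\end{proof}

\section{Lyapunov--Schmidt Reduction}\label{app:LS}
\begin{proof}[Proof of Lemma \ref{le:LS}]
The gradient at a point of $V$ lies in $V$, so we may work in $V$. Normalize $\|e\|=1$. Put $\delta=\mu(\alpha)-\mu(\alpha_o)$ and $b=\|\Sigma e\|^2>0$, and let
\[
\Phi_\delta(v)=4\alpha^{-2}\big(\F_\alpha(u^o+v)-\F_\alpha(u^o)\big).
\]
Then $\nabla\Phi_\delta(0)=0$, and by \eqref{eq:split} and \eqref{eq:taylor},
\begin{equation}\label{eq:LSH}
\nabla^2\Phi_\delta(v)=\nabla^2\Phi_0(0)+\delta\,\Sigma^*\Sigma+\nabla^2\T(v)+O(\|v\|^2).
\end{equation}
The map $\nabla^2\T$ is Lipschitz and vanishes at $0$.

Write $v=\varepsilon e+w$ with $w\perp e$, and put $\eta=|\varepsilon|+|\delta|$. The implicit function theorem solves $P_{e^\perp}\nabla\Phi_\delta=0$ by a $C^1$ function $w(\varepsilon,\delta)$ with $w(0,\delta)=0$. Along this solution, the off-diagonal block of \eqref{eq:LSH} is $O(\eta)$. Hence $\partial_\varepsilon w=O(\eta)$ and $w=O(|\varepsilon|\eta)$.

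Let $\phi(\varepsilon)=\Phi_\delta(\varepsilon e+w(\varepsilon,\delta))$. The critical points of $\Phi_\delta$ near $0$ correspond to the zeros of $\phi'$. The number $\phi''$ is the Schur complement of the Hessian, so such a point is nondegenerate exactly when $\phi''\ne0$. For $\varepsilon\ge0$ put $\tau=\T(e)$. From \eqref{eq:LSH}, and then by integration,
\begin{align*}
\phi''&=b\delta+6\tau\varepsilon+O(\eta^2),\\
\phi'&=\varepsilon\big(b\delta+3\tau\varepsilon+O(\eta^2)\big),\\
\phi&=\varepsilon^2\big(\tfrac12b\delta+\tau\varepsilon+O(\eta^2)\big).
\end{align*}
In particular, $u^o$ is nondegenerate for small $\delta\ne0$.

Suppose $\tau\ne0$. If $\delta\tau\ge0$, then $\phi'$ has no small positive zero. If $\delta\tau<0$, it has one by the intermediate value theorem. At every such zero $b\delta=-3\tau\varepsilon+O(\varepsilon^2)$, and hence
\[
\phi''=3\tau\varepsilon+O(\varepsilon^2),\qquad \phi=-\tfrac12\tau\varepsilon^3+O(\varepsilon^4).
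\]
Since $\phi''$ has the same sign at all positive zeros, the zero is unique. It is nondegenerate, it tends to $0$ with $\delta$, and the value of $\phi$ there has the sign of $-\tau$.

The same argument applies with $-e$ in place of $e$. Part a) follows because $\T(e)+\T(-e)=2\T_{\rm ev}(e)$. Part b) follows because $\delta<0$ means $\alpha>\alpha_o$.
\end{proof}

\section{Eigenvalues of Weighted Paths}\label{app:path}
\begin{proof}[Proof of Lemma \ref{le:path}]
Define recursively
\[
x_1=\lambda,\qquad \ell_j=\Big\lceil\sqrt{0.8\,\lambda x_j}\,\Big\rceil,\qquad x_{j+1}=\lambda-\frac{\ell_j^2}{x_j}.
\]
Suppose that $\lambda/10\le x_j\le\lambda$. Then $\lambda x_j\ge360$, and $(\sqrt{0.9}-\sqrt{0.8})\sqrt{360}>1$. Therefore
\[
0.8\,\lambda x_j\le\ell_j^2\le0.9\,\lambda x_j .
\]
It follows that $1\le\ell_j\le\lambda$ and $\lambda/10\le x_{j+1}\le\lambda/5$, so the induction continues.

Put $\psi_1=1$ and $\psi_{j+1}=x_j\psi_j/\ell_j$. Then $\ell_j\psi_{j+1}=x_j\psi_j$ and $\ell_{j-1}\psi_{j-1}=(\lambda-x_j)\psi_j$. Hence the only nonzero entry of $W\psi-\lambda\psi$ is the last, which equals $-x_N\psi_N$. For $j\ge2$ we have $(\psi_{j+1}/\psi_j)^2\le x_j/(0.8\lambda)\le\frac14$. Thus
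\[
\|W\psi-\lambda\psi\|\le\frac\lambda5\,2^{2-N}\psi_2\le\lambda2^{-N}\|\psi\| .
\]
Since $W$ is symmetric, it has an eigenvalue within $\lambda2^{-N}$ of $\lambda$.
\end{proof}

\section{Upper Bound on the Number of Bifurcation Values}\label{app:upper}
We use two standard results.
\begin{enumerate}
\item[(O)] The structure $\R_{\rm an}$ of restricted analytic functions is o-minimal. In particular, every definable set is a finite union of connected $C^1$ cells, and every definable function of one variable is piecewise continuous, and constant or strictly monotone on each of finitely many pieces \cite{vdDM}.
\item[(K)] Consider Pfaffian functions on $\R^n$ with a common chain of order $\ell$ and degree $a$, given by polynomials of degree at most $b$ in the variables and the chain. Their common zero set has at most
\[
2^{\ell(\ell-1)/2+1}\,b\,(a+2b-1)^{n-1}\big((2n-1)(a+b)-2n+2\big)^{\ell}
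\]
connected components; see \cite{Kh} and \cite[Corollary 3.3]{GV}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main} iii)]
For $\rho\in[-1,1]$ there is a unique $\tau\in[-1,1]$ with $\rho=2\tau/(1+\tau^2)$, and then
\begin{equation}\label{eq:tau}
\sqrt{1-\rho^2}=\frac{1-\tau^2}{1+\tau^2},\qquad \arcsin\rho=2\arctan\tau .
\end{equation}
So the loss is definable in $\R_{\rm an}$. Each $\F_\alpha$ is constant on every $C^1$ cell of its critical set, and hence has finitely many critical values.

Apply (O) to the set of pairs $(\alpha,\xi)$ such that $\xi$ is a critical value of $\F_\alpha$. Finitely many points divide $(0,1)$ into open intervals with the following property. On each interval the critical values are continuous functions $\xi_1<\dots<\xi_m$ of $\alpha$, and each difference $\xi_j-\xi_i$ is constant or strictly monotone.

Let $\alpha_o\in\Lambda_k$, and take sequences as in Definition \ref{def:bif}. Since $\F_{\alpha_o}$ has finitely many critical values, $\alpha_n\ne\alpha_o$ for large $n$. Along a subsequence, the $\alpha_n$ lie in one interval and one positive difference $\xi_j-\xi_i$ tends to $0$. So $\alpha_o$ is a division point, and $\Lambda_k$ is finite. Moreover, in any neighborhood of $\alpha_o$ this difference takes all sufficiently small positive values.

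Let $S_\eta$ be the set of $\alpha\in(0,1)$ for which two critical values of $\F_\alpha$ differ by exactly $\eta$. For small $\eta>0$, this number is smaller than all constant differences and all positive differences at the division points. Then $S_\eta$ is finite, and the preceding paragraph gives $|\Lambda_k|\le|S_\eta|$.

The set $S_\eta$ is the projection of the solution set of
\[
\nabla\F_\alpha(u)=\nabla\F_\alpha(\tilde u)=0,\qquad \F_\alpha(u)-\F_\alpha(\tilde u)=\eta .
\]
Write each neuron as a positive length times a unit vector. Introduce a variable $\tau$ as in \eqref{eq:tau} for each student--student and student--teacher pair in $u$ and in $\tilde u$. Turn the conditions $|\tau|\le1$, $\alpha(1-\alpha)>0$ and positivity of the lengths into equations, using one extra variable for each.

By \eqref{eq:split} and \eqref{eq:d1}, all equations are now polynomials of bounded degree in $O(k^2)$ variables and the functions $(1+\tau^2)^{-1}$ and $\arctan\tau$. These functions form a Pfaffian chain of order $O(k^2)$ and degree $3$. By (K), the solution set has at most $2^{Ck^4}$ connected components. Each component projects to a single point of the finite set $S_\eta$. Hence $|\Lambda_k|\le2^{Ck^4}$.
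\end{proof}

\end{document}
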